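\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cM}{\mathcal M}
\newcommand{\bbE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bP}{\mathbf P}
\newcommand{\bH}{\mathbf H}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\val}{val}

\title{A Sharp Unique-Games Threshold for Beating\\
the Dvoretzky--Rogers Guarantee with $2n$ Vectors,\\
and Bounds at Every Fixed Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

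\begin{abstract}
A unit decomposition of the identity with $\lfloor\alpha n\rfloor$ vectors in
$\R^n$ contains $n$ vectors with Gram determinant at least $f_\alpha^n$, where
$f_\alpha=(1-1/\alpha)^{\alpha-1}$.  Zhang showed that this base is optimal.
We ask when a polynomial-time algorithm can do exponentially better.  For $2n$
vectors, where $f_2=1/2$, the threshold is $2^{-1/3}$.  If the best selection
has a base above this value, a deterministic algorithm beats $1/2$.  For any
smaller promised base, beating $1/2$ is NP-hard under the Unique Games
Conjecture.  For every fixed $\alpha>1$ we give an explicit base above which
$f_\alpha$ can be beaten.  Under the same conjecture, we show that beating it is
hard even when an exponentially better selection exists.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $u_1,\ldots,u_m$ be unit vectors in $\R^n$ and let $\lambda_1,\ldots,\lambda_m>0$.
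They form a \emph{unit decomposition of the identity} with $m$ labels if
\[
 \sum_{i=1}^m\lambda_iu_iu_i^\top=I_n .
\]
Directions may be repeated.  A \emph{selection} is an $n$-set $B\subseteq[m]$,
and we write
\[
 c_B=\det\Gram(u_i:i\in B),\qquad \cM(u)=\max_{|B|=n}c_B .
\]
The simplex spanned by the origin and the selected vectors has volume
$\sqrt{c_B}/n!$.

The Dvoretzky--Rogers lemma \citep{DR} gives $\cM(u)\ge n!/n^n$.
Pe{\l}czy{\'n}ski and Szarek \citep[Proposition~2.1]{PS} improved this to
$(m/n)^n\binom mn^{-1}$.  For fixed $\alpha>1$ and $m=\lfloor\alpha n\rfloor$,
their bound implies
\begin{equation}\label{eq:guarantee}
 \cM(u)\ge f_\alpha^n,\qquad f_\alpha=\Bigl(1-\frac1\alpha\Bigr)^{\alpha-1}.
\end{equation}
The function $f_\alpha$ decreases from $1$ to $e^{-1}$.  Zhang \citep{Zhang}
used Haar-distributed frames to prove that it is the best possible base.  The
ratio $\alpha=2$ has a special place in his work.  Its base $f_2=1/2$ is that
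of the value $(n+1)/2^n$ conjectured by Gonz\'alez Merino and Schymura
\citep[Conjecture~4.8]{GMS}, and every larger ratio refutes their conjecture.

A selection meeting \eqref{eq:guarantee} can be found in polynomial time.  Many
decompositions contain much better selections, which leads to the following
question.
\begin{center}
\begin{minipage}{0.88\linewidth}
\centering\itshape
How large must $\cM(u)$ be before we can efficiently find a selection that is
exponentially better than the guarantee $f_\alpha^n$?
\end{minipage}
\end{center}

For computational statements, a decomposition is given by the matrix
$K_{ij}=\sqrt{\lambda_i\lambda_j}\,\langle u_i,u_j\rangle$, which we assume to be
rational.  It is an orthogonal projection of rank $n$, and every such projection
with positive diagonal arises in this way.  We have
\begin{equation}\label{eq:cB}
 \lambda_i=K_{ii},\qquad c_B=\frac{\det K_B}{\lambda_B},
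\end{equation}
where $K_B$ is the principal submatrix on $B$ and $\lambda_B=\prod_{i\in B}\lambda_i$.
Our hardness results assume Khot's Unique Games Conjecture \citep{Khot}, which is
recalled in Section~\ref{sec:construction}.  The algorithms are unconditional.

\begin{theorem}\label{thm:main}
Consider unit decompositions with $2n$ labels in $\R^n$.
\begin{enumerate}
\item[(i)] For every $c>2^{-1/3}$ there are $\delta>0$ and a deterministic
polynomial-time algorithm which, for all sufficiently large $n$, finds a selection
with $c_B\ge(\frac12+\delta)^n$ whenever $\cM(u)\ge c^n$.
\item[(ii)] Assume the Unique Games Conjecture.  For every sufficiently small
$\varepsilon>0$, it is NP-hard to distinguish
\[
 \cM(u)\ge(2^{-1/3}-\varepsilon)^n\qquad\text{from}\qquad
 \cM(u)\le\bigl(\tfrac12+\varepsilon\bigr)^n .
\]
\end{enumerate}
\end{theorem}

Thus $2^{-1/3}=0.7937\ldots$ is the exact threshold, under the conjecture and
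unless $\mathrm P=\mathrm{NP}$.  Below it, no efficient algorithm can always tell
a decomposition with a large simplex from one that is nearly extremal in Zhang's
theorem.

For a general ratio, put
\begin{equation}\label{eq:kappa}
 q_\alpha=\frac1{\alpha^2-\alpha+1},\qquad
 \kappa_\alpha=\alpha^{q_\alpha}\Bigl(1-\frac1\alpha\Bigr)^{1-q_\alpha}.
\end{equation}
Then $f_\alpha<\kappa_\alpha<1$ and $\kappa_2=2^{-1/3}$.  As $\alpha\to\infty$,
we have $\kappa_\alpha=1-(1+o(1))/\alpha$.

\begin{theorem}\label{thm:general}
Fix $\alpha>1$ and consider unit decompositions with $\lfloor\alpha n\rfloor$
labels in $\R^n$.
\begin{enumerate}
\item[(i)] For every $c>\kappa_\alpha$ there are $\delta>0$ and a deterministic
polynomial-time algorithm which, for all sufficiently large $n$, finds a selection
with $c_B\ge(f_\alpha+\delta)^n$ whenever $\cM(u)\ge c^n$.
\item[(ii)] Assume the Unique Games Conjecture.  There is $b_\alpha>f_\alpha$ such
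that, for every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish
\[
 \cM(u)\ge(b_\alpha-\varepsilon)^n\qquad\text{from}\qquad
 \cM(u)\le(f_\alpha+\varepsilon)^n .
\]
One can take $b_\alpha\ge1-O(\alpha^{-1}\log\alpha)$ as $\alpha\to\infty$.
\end{enumerate}
\end{theorem}

We do not know whether $\kappa_\alpha$ is the exact threshold for $\alpha\ne2$.

The methods also apply to arbitrary matrices.  Let $\Delta(A)$ denote the largest
absolute value of a minor of $A$ of any order, the empty minor being $1$.

\begin{corollary}\label{cor:minors}
Fix $\alpha>1$.  For some $\delta>0$, the largest squared $n\times n$ minor of a
rational $n\times m$ matrix with $n\le m\le\alpha n$ can be approximated within a
factor $(f_\alpha+\delta)^{-n}$ in deterministic polynomial time.  Under the Unique
Games Conjecture, the factor $(b_\alpha/f_\alpha-\varepsilon)^n$ is NP-hard for every
small $\varepsilon>0$.

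For rational $n\times n$ matrices, $\Delta(A)$ can be approximated in deterministic
polynomial time within $(\sqrt2-\delta)^n$ for an absolute $\delta>0$.  Under the
Unique Games Conjecture, the factor $(2^{1/3}-\varepsilon)^n$ is NP-hard.
\end{corollary}

The corollary does not determine the optimal approximation factor at a fixed
ratio.  For large $\alpha$, subject to the same complexity assumptions, it places
the optimal base between $e-O(\alpha^{-1}\log\alpha)$ and $e-\Omega(\alpha^{-1})$.

The closest algorithmic work is that of Nikolov \citep{Nikolov}.  He obtained the
factor $e^{n+o(n)}$ for any number of columns by rounding the L\"owner ellipsoid
relaxation, and conjectured that the base $e$ is optimal.  Sampling without
replacement \citep{SX,LX} gives $f_\alpha^{-n}$ when $m\le\alpha n$.  By Zhang's
theorem, no rounding measured only against that relaxation can have a better base.
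Corollary~\ref{cor:minors} passes this barrier.

On the hardness side, Di Summa, Eisenbrand, Faenza and Moldenhauer \citep{DEFM}
proved NP-hardness within $c^n$ for some $c>1$.  Ohsaka \citep{Ohsaka} proved
exponential inapproximability for principal minors of unrestricted order.  These
results are unconditional, but they do not reach the extremal value $f_\alpha$.
For Weaver's discrepancy problem, Spielman and P.~Zhang \citep{SZ} showed that the
universal guarantee is hard to beat by more than a constant factor.

Both halves of our proofs depend on pairs of selected vectors.  Suppose the weights
are equal.  The Gram eigenvalues of a random selection then have mean $1$ and
variance asymptotic to $1-1/\alpha$.  The number $\kappa_\alpha$ is the largest
geometric mean of a law on $[0,\alpha]$ with these two moments.  A selection above
the threshold therefore has unusually small pairwise overlaps.  A semidefinite
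program detects this, and we round it by the truncation method of Charikar and Wirth
\citep{CW} (Section~\ref{sec:algorithm}).

For hardness we hide good selections in a pairwise independent distribution.  This
principle is due to Austrin and Mossel \citep{AM}, and we use the version without
negations of Austrin and H{\aa}stad \citep{AH}.  To turn a constraint system into a
decomposition, we rotate the coordinates belonging to each variable by a Haar matrix
(Section~\ref{sec:construction}).  As in \citep{Zhang}, one estimate for a fixed
selection then controls all selections at once, and it returns exactly $f_\alpha$
(Section~\ref{sec:moments}).  It remains to find a projection with a pairwise
independent family of good selections.  At ratio two, the translates of a quadric
over $\mathbb F_2$ attain $\kappa_2$ in the limit (Section~\ref{sec:proof}).  The
frames carried by these quadrics were studied by Fickus, Iverson, Jasper and King
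\citep{FIJK}.  Section~\ref{sec:consequences} proves the corollary.

\section{Weighted averages of determinants}\label{sec:averages}

For an $m\times m$ orthogonal projection $K$ of rank $n$, define the multi-affine
polynomial
\[
 \Phi_K(x)=\sum_{|B|=n}\det K_B\prod_{i\in B}x_i\prod_{i\notin B}(1-x_i).
\]
Since $\sum_{|B|=n}\det K_B=1$, it is positive on $(0,1)^m$.  On $[0,1]^m$ it is at
most $\max_{|B|=n}\det K_B$.

Suppose $0<n<m$ and put $p=n/m$.  We shall repeatedly use
\begin{equation}\label{eq:constant}
 \max_{0\le t\le1}\Phi_K(t\one)=\max_{0\le t\le1}t^n(1-t)^{m-n}
 =p^n(1-p)^{m-n}=(pf_{1/p})^n .
\end{equation}

\begin{lemma}\label{lem:Phi}
With $X=\diag(x)$,
\begin{equation}\label{eq:Phi-det}
 \Phi_K(x)=\det\bigl(XK+(I-X)(I-K)\bigr).
\end{equation}
Put $p_*=\min(p,1-p)$ and $R=(K-pI)/(p(1-p))$.  If $y\in[-1,1]^m$, $Y=\diag(y)$
and $0\le s\le p_*/2$, then
\begin{equation}\label{eq:expansion}
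 \log\Phi_K(p\one+sy)=n\log(pf_{1/p})+\sum_{j\ge1}\frac{(-1)^{j-1}}j\,s^j\tr(RY)^j,
\end{equation}
where $|\tr(RY)^j|\le mp_*^{-j}$.
\end{lemma}

\begin{proof}
It suffices to prove \eqref{eq:Phi-det} on $(0,1)^m$.  Write $K=QQ^\top$ with
$Q^\top Q=I_n$, and put $W=X(I-X)^{-1}$.  The right side equals
\[
 \det(I-X)\det\bigl(I+(W-I)QQ^\top\bigr)=\det(I-X)\det(Q^\top WQ).
\]
By Cauchy--Binet this is $\Phi_K(x)$.

At $X=pI+sY$, the matrix in \eqref{eq:Phi-det} factors as
\[
 (I+sYR)\bigl(pK+(1-p)(I-K)\bigr).
\]
The second factor has determinant $p^n(1-p)^{m-n}$.  Since $\|R\|=1/p_*$, the
logarithmic series applies to the first.
\end{proof}

Let $e_n$ be the $n$-th elementary symmetric polynomial.  The next lemma is the usual
method of conditional expectations, as in \citep{Nikolov,SX}.

\begin{lemma}\label{lem:rounding}
Given a rational $m\times m$ matrix $A$ and positive rational weights $w$, one can
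find in polynomial time an $n$-set $B$ with
\[
 \det A_B\ge\frac1{e_n(w)}\sum_{|S|=n}w_S\det A_S .
\]
In particular, for rational $K$ and rational $x\in(0,1)^m$, one can find $B$ with
$\det K_B\ge\Phi_K(x)$.
\end{lemma}

\begin{proof}
Give the $n$-set $S$ probability $w_S/e_n(w)$.  Decide the labels one at a time
without decreasing the conditional mean of $\det A_S$.

These means are computable.  Let $\Theta$ be diagonal, with entry $sw_i$ at an
included label, $tw_i$ at an undecided label, and $0$ at an excluded label.  The
numerator of the conditional mean is a coefficient of the polynomial
$\det(I+\Theta A)$ in $s,t$.  The denominator is the same coefficient of
$\det(I+\Theta)$.

For the last assertion take $w_i=x_i/(1-x_i)$ and use $e_n(w)\le\prod_i(1+w_i)$.
\end{proof}

Apply the lemma with $A=\diag(\lambda)^{-1}K$ and $w=\lambda$.  It produces a
selection with $c_B\ge1/e_n(\lambda)$.  The following estimate recovers
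\eqref{eq:guarantee}, with a gain when the weights are unequal.

\begin{lemma}\label{lem:unequal}
If $\lambda_i>0$ and $\sum_i\lambda_i=n$, then
\[
 \frac1{e_n(\lambda)}\ge f_{1/p}^n
 \exp\Bigl(\frac1{8m}\Bigl(\sum_i|\lambda_i-p|\Bigr)^2\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\psi(t)=\log(1+t/(1-p))$.  Then $e_n(\lambda)\le(1-p)^n\exp\sum_i\psi(\lambda_i)$.
The function $\psi$ is concave, $\psi'(p)=1$, and $\psi''\le-1$ on $[0,p]$.  Hence
\[
 \psi(t)\le-\log(1-p)+(t-p)-\tfrac12(p-t)_+^2 .
\]
Sum over $t=\lambda_i$.  Since $\sum_i(p-\lambda_i)_+=\frac12\sum_i|\lambda_i-p|$,
the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{An algorithm above the threshold}\label{sec:algorithm}

For Corollary~\ref{cor:minors} we need to allow vectors that are not of unit length.
In this section $K$ is a projection of rank $n$ and order $m=\lfloor\alpha n\rfloor$,
and $\lambda$ is any positive vector with sum $n$.  We keep the definition
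$c_B=\det K_B/\lambda_B$.

\begin{proposition}\label{prop:algorithm}
For $\alpha>1$ and $c>\kappa_\alpha$ there are $\delta,\zeta>0$ and a deterministic
polynomial-time algorithm with the following property.  Suppose that $n$ is
sufficiently large, that $K$ and $\lambda$ are rational, that
$K_{ii}\le(1+\zeta)\lambda_i$ for all $i$, and that $\max_Bc_B\ge c^n$.  Then the
algorithm finds $B$ with $c_B\ge(f_\alpha+\delta)^n$.
\end{proposition}

Taking $\lambda_i=K_{ii}$ gives part~(i) of Theorems~\ref{thm:main}
and~\ref{thm:general}.  Below, $p=n/m$, so $p\ge1/\alpha$ and $p\to1/\alpha$.
Implied constants in this section depend only on $\alpha$ and $c$.

\subsection{A large determinant forces small overlaps}

Put
\[
 q_K(y)=\sum_{i\ne j}K_{ij}^2\,y_iy_j .
\]

\begin{lemma}\label{lem:deficit}
There is $\gamma=\gamma(\alpha,c)\in(0,1)$ such that the following holds for all
sufficiently small $\rho>0$ and all sufficiently large $n$.  Suppose that
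\[
 K_{ii}\le(1+\rho^2)\lambda_i\quad\text{for all }i,\qquad
 \sum_i|\lambda_i-p|\le\rho^2m,\qquad \max_Bc_B\ge c^n .
\]
Then $\sum_i|K_{ii}-p|\le3\rho^2m$, and $q_K(z)\le-\gamma n$ for some
$z\in[-1,1]^m$.
\end{lemma}

\begin{proof}
Both $(K_{ii})$ and $(\lambda_i)$ sum to $n$.  Therefore
\[
 \sum_i|K_{ii}-\lambda_i|=2\sum_i(K_{ii}-\lambda_i)_+\le2\rho^2n,
\]
which gives the first assertion.

Choose $B$ with $c_B\ge c^n$ and let $S=\{i\in B:\lambda_i\ge p-\rho\}$.  Then
$|S|=n-O(\rho n)$ and $\tr K_S=pn+O(\rho n)$.  Fischer's inequality gives
$\det K_B\le\det K_S\prod_{i\in B\setminus S}K_{ii}$, and so
\begin{equation}\label{eq:KS}
 \log\det K_S\ge n\log\frac{c(p-\rho)}{1+\rho^2}=n\log(pc)-O(\rho n).
\end{equation}

Put $t_0=p(1-p)$.  Let $g(t)=a_0+a_1t-a_2t^2$ agree with $\log t$ to first order at
$t_0$ and in value at $1$.  The second derivative of the logarithm is negative, so
$a_2>0$.  Its third derivative is positive, so $\log t-g(t)$ has the sign of
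$(t-t_0)^2(t-1)$.  Thus $\log t\le g(t)$ on $(0,1]$.

Let $\nu$ have mass $q_{1/p}=p^2/(1-p+p^2)$ at $1$ and its remaining mass at $t_0$.
It has mean $p$ and second moment $\sigma=p^2(2-p)$.  Consequently
\[
 a_0+a_1p-a_2\sigma=\int g\,d\nu=(1-q_{1/p})\log t_0=\log(p\kappa_{1/p}).
\]
The eigenvalues of $K_S$ lie in $(0,1]$.  Summing $g$ over them gives
\[
 \log\det K_S\le n\log(p\kappa_{1/p})+a_2\bigl(\sigma n-\tr K_S^2\bigr)+O(\rho n).
\]
We compare this with \eqref{eq:KS} and use $\kappa_{1/p}\to\kappa_\alpha<c$.  For
small $\rho$ and large $n$ it follows that $\tr K_S^2\le\sigma n-2\gamma n$, with
$\gamma\in(0,1)$ depending only on $\alpha$ and $c$.

Take $z=\one_S-p\one$.  We have $\sum_jK_{ij}^2=K_{ii}$ and
$\sum_iz_i^2=(1-p)n+O(\rho n)$.  Hence
\begin{align*}
 q_K(z)&=\tr K_S^2-2p\tr K_S+p^2n-\sum_iK_{ii}^2z_i^2\\
 &=\tr K_S^2-p^2n-p^2(1-p)n+O(\rho n)\\
 &=\tr K_S^2-\sigma n+O(\rho n).
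\end{align*}
This is at most $-\gamma n$ when $\rho$ is small.
\end{proof}

\subsection{Rounding the quadratic form}

\begin{lemma}\label{lem:sdp}
Fix $\gamma\in(0,1)$ and put $\tau=\lceil16/\gamma\rceil$.  If
$q_K(z)\le-\gamma n$ for some $z\in[-1,1]^m$, then one can find, in deterministic
polynomial time, a rational $y\in[-1,1]^m$ with $q_K(y)\le-\gamma n/(4\tau^2)$.
\end{lemma}

\begin{proof}
Solving the semidefinite relaxation approximately gives rational vectors
$a_1,\ldots,a_m\in\R^m$ with $\|a_i\|\le1$ and
\[
 \sum_{i\ne j}K_{ij}^2\langle a_i,a_j\rangle\le-\gamma n/2 .
\]
Let $\chi$ be a vector of $4$-wise independent uniform signs, drawn from a sample
space of polynomial size.  Put $g_i=\langle a_i,\chi\rangle$.  Then
$\bbE g_ig_j=\langle a_i,a_j\rangle$ and $\bbE g_i^4\le3$.

Let $\bar g_i$ be the point of $[-\tau,\tau]$ nearest to $g_i$.  We have
$\bbE(g_i-\bar g_i)^2\le3/\tau^2$, and therefore
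$|\bbE\bar g_i\bar g_j-\bbE g_ig_j|\le4/\tau$.  Since $\sum_{i,j}K_{ij}^2=n$, it
follows that $\bbE q_K(\bar g)\le-\gamma n/4$.  Search the sample space and return
the best $y=\bar g/\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:algorithm}]
Take $\zeta=\rho^2$, where the small rational constant $\rho$ is fixed below.  If
$\sum_i|\lambda_i-p|>\rho^2m$, then Lemmas~\ref{lem:rounding} and~\ref{lem:unequal}
give a selection with $c_B\ge f_\alpha^ne^{\rho^4m/8}$.

Otherwise, Lemmas~\ref{lem:deficit} and~\ref{lem:sdp} provide $y\in[-1,1]^m$ with
$q_K(y)\le-\gamma'n$, where $\gamma'>0$ does not depend on $\rho$.  In the notation
of Lemma~\ref{lem:Phi}, $\sum_i|R_{ii}|=O(\rho^2n)$.  Thus
\[
 \tr RY=O(\rho^2n),\qquad
 \tr(RY)^2=\frac{q_K(y)}{p^2(1-p)^2}+O(\rho^2n)\le-\gamma'n+O(\rho^2n).
\]
By \eqref{eq:expansion},
\[
 \frac1n\log\Phi_K(p\one+sy)\ge\log(pf_\alpha)+\frac{\gamma's^2}2-O(s^3+\rho^2).
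\]
Lemma~\ref{lem:rounding} finds $B$ with $\det K_B\ge\Phi_K(p\one+sy)$.  The
arithmetic--geometric mean inequality gives $\lambda_B\le(p+\alpha\rho^2)^n$.  Hence
\[
 \frac1n\log c_B\ge\log f_\alpha+\frac{\gamma's^2}2-O(s^3+\rho^2).
\]
Choose first a small rational $s$, and then $\rho$, so that the right side exceeds
$\log f_\alpha$.
\end{proof}

\section{Constructing decompositions from constraint systems}\label{sec:construction}

\subsection{Pairwise independent tests}

A \emph{unique game} consists of a bipartite graph, whose left vertices all have the
same degree, and a permutation $\pi_{uv}$ of $[L]$ for each edge $uv$.  Here $u$
denotes the left endpoint.  A labelling $\ell$ of the vertices by $[L]$ satisfies the
edge if $\pi_{uv}(\ell(v))=\ell(u)$.  The Unique Games Conjecture \citep{Khot}, in this
equivalent regular form \citep{KR}, states the following.  For every $\delta>0$ there
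is $L$ for which it is NP-hard to distinguish games in which a fraction $1-\delta$ of
the edges can be satisfied from games in which at most a fraction $\delta$ can.

For a function $f$ on a product probability space, let
$\operatorname{Inf}_l^{\le d}(f)$ be the sum of the squared norms of the Efron--Stein
components of degree at most $d$ that involve coordinate $l$.  It is a convex function
of $f$.  If $0\le f\le1$, these influences are at most $1$ and have sum at most $d$.
We use the following theorem of Mossel \citep{Mossel}; see also \citep{AM}.

\begin{theorem}[Mossel]\label{thm:mossel}
Let $\mu$ be a pairwise independent distribution of full support on $\{0,1\}^k$, and
let $\xi>0$.  There are $d$ and $\tau>0$ with the following property, for every $L$.
Let $\omega^1,\ldots,\omega^k$ be the rows of a random $k\times L$ matrix with
independent columns of law $\mu$.  Suppose that $f_1,\ldots,f_k:\{0,1\}^L\to[0,1]$
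satisfy $\operatorname{Inf}_l^{\le d}(f_j)\le\tau$ for all $j,l$, with respect to the
law of $\omega^j$.  Then
\[
 \Bigl|\bbE\prod_jf_j(\omega^j)-\prod_j\bbE f_j(\omega^j)\Bigr|\le\xi .
\]
\end{theorem}

A \emph{$k$-system} on a set $V$ of variables is a list of tuples
$C=(v_1,\ldots,v_k)\in V^k$, called constraints.  Repetitions are allowed, both in the
list and within a tuple.  The system is \emph{$h$-regular} if each variable occurs
exactly $h$ times in each position.  For $x\in[0,1]^V$ write
$x_C=(x_{v_1},\ldots,x_{v_k})$.  The symbol $\bbE_C$ denotes the average over the list.

The next lemma is essentially the reduction of \citep{AH}, followed by a standard
degree reduction with expanders.  We include the argument because we need regularity
and fractional assignments.

\begin{lemma}\label{lem:csp}
Assume the Unique Games Conjecture.  Let $\mu$ be a pairwise independent distribution
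on $\{0,1\}^k$, with rational probabilities and identical nondegenerate marginals.  Let
$\Psi$ be a multi-affine polynomial in $k$ variables, and let $\xi>0$.  For some $h$ it
is NP-hard to distinguish the following two kinds of $h$-regular $k$-systems.
\begin{enumerate}
\item[(Y)] For some $x\in\{0,1\}^V$, the law of $x_C$ is within $\xi$ of $\mu$ in total
variation.
\item[(N)] Every $x\in[0,1]^V$ satisfies
$\bbE_C\Psi(x_C)\le\max_{0\le t\le1}\Psi(t\one)+\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Resample each coordinate of $\mu$ from its marginal, independently and with a small
rational probability.  This preserves the hypotheses and moves $\mu$ by as little as
we wish.  We may therefore assume that $\mu$ has full support.

Given a unique game, introduce a variable $(v,\omega)$ for each right vertex $v$ and
each $\omega\in\{0,1\}^L$.  To generate a constraint, choose a uniform left vertex $u$
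and independent uniform neighbours $v_1,\ldots,v_k$.  Choose
$\omega^1,\ldots,\omega^k$ as in Theorem~\ref{thm:mossel}, and put
$(v_j,\omega^j\circ\pi_{uv_j})$ in position $j$.  Listing the outcomes with their
multiplicities gives a system of polynomial size.  Each variable occurs equally often
in all positions.

If $\ell$ satisfies a fraction $1-\delta$ of the edges, assign the bit
$\omega_{\ell(v)}$ to $(v,\omega)$.  The resulting law of $x_C$ is within $k\delta$ of
$\mu$.

Suppose instead that at most a fraction $\delta$ can be satisfied.  Write a fractional
assignment as a family of functions $f_v:\{0,1\}^L\to[0,1]$, and put
$g_u(\omega)=\bbE_{v\sim u}f_v(\omega\circ\pi_{uv})$.  Since $\Psi$ is multi-affine,
\[
 \bbE_C\Psi(x_C)=\bbE_u\bbE_\omega\Psi\bigl(g_u(\omega^1),\ldots,g_u(\omega^k)\bigr).
\]
Apply Theorem~\ref{thm:mossel} to each monomial of $\Psi$, taking the missing factors
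equal to $1$.  We obtain $d$ and $\tau$ such that the inner mean is at most
$\max_t\Psi(t\one)+\xi/4$, unless $\operatorname{Inf}_l^{\le d}(g_u)>\tau$ for some $l$.

Let $\beta$ be the fraction of such exceptional vertices $u$, and label each of them by
its coordinate $l$.  By convexity, at least a fraction $\tau/2$ of the neighbours $v$ of
$u$ have influence at least $\tau/2$ at $\pi_{uv}^{-1}(l)$.  Each $f_v$ has at most
$2d/\tau$ coordinates with so large an influence.  Label $v$ by a random one, if there
is any.  This satisfies an expected fraction at least $\beta\tau^2/(4d)$ of the edges,
so $\beta\le4d\delta/\tau^2$.  For small $\delta$, we obtain (N) with error $\xi/2$.

It remains to make the system regular.  Discard unused variables.  Suppose that $z$
occurs $d_z$ times in each position, and number its occurrences in each position by
$[d_z]$.  Replace $z$ by $d_z$ copies.  On $[d_z]$ take an $h_0$-regular multigraph
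whose averaging operator has norm at most $\xi'$ on mean-zero functions.  For each
$\xi'>0$ such graphs can be constructed in polynomial time, with $h_0$ depending only on
$\xi'$ \citep{HLW}.  Replace each constraint by the $h_0^k$ constraints obtained by
choosing, in every position, a copy adjacent to the number of that occurrence.  The new
system is $h_0^k$-regular, and (Y) is preserved.

Given an assignment to the copies, assign to $z$ the mean over its copies.  By
multi-affinity, the average of $\Psi$ over the replacements of one constraint is its
value at the $k$ neighbourhood averages.  In each position these differ from the
assigned means by at most $\xi'$ on average over the constraints.  The error in (N)
therefore increases by $O_\Psi(\xi')$, which is less than $\xi/2$ for small $\xi'$.
\end{proof}

\subsection{Haar rotations of the variable blocks}

Fix a rational $k\times k$ orthogonal projection $P$ of rank $r$, where $0<r<k$, and
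put $p=r/k$.  Take an $h$-regular $k$-system and repeat every constraint $N$ times.  A
\emph{slot} is a position in one of the repeated constraints.  Let $m$ be the number of
slots and put $n=pm$.

The slots are partitioned in two ways.  Each constraint has $k$ slots, and each variable
occupies $D=khN$ slots.  Let $\bP$ be the direct sum of copies of $P$ along the first
partition.  Given matrices $H_v\in O(D)$, let $\bH$ be their direct sum along the second.
Then
\begin{equation}\label{eq:K}
 K=\bH\bP\bH^\top
\end{equation}
is an orthogonal projection of rank $n$.  We write $\widetilde K$ for the random
projection obtained when the $H_v$ are independent and Haar distributed.

For $x\in[0,1]^V$, let $\hat x\in[0,1]^m$ take the value $x_v$ on all slots of $v$.  The
matrix $\diag(\hat x)$ commutes with $\bH$.  Thus \eqref{eq:Phi-det} gives, for every
choice of the $H_v$,
\begin{equation}\label{eq:product}
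 \max_{|B|=n}\det K_B\ge\Phi_K(\hat x)=\Phi_{\bP}(\hat x)=\prod_C\Phi_P(x_C)^N .
\end{equation}
This will handle systems of type (Y).  For type (N) we need a single choice of rotations
that behaves like the random one for every selection.

\begin{lemma}\label{lem:local}
Fix $P$, $h$ and $\eta,\xi>0$.  For every sufficiently large fixed $N$, there is a
deterministic polynomial-time procedure which, given an $h$-regular $k$-system, outputs
rational matrices $H_v\in O(D)$ such that $|K_{ii}-p|<\xi$ for all $i$, and
\[
 \det K_B\le e^{2\xi m}\,\bbE\det(\eta I+\widetilde K_B)\qquad\text{for every $n$-set }B .
\]
\end{lemma}

\begin{proof}
Choose a polynomial $g(t)=\sum_{j=0}^\ell g_jt^j$ with
$0\le g(t)-\log(\eta+t)\le\xi$ on $[0,1]$.  Let $E_v$ and $E_B$ be the coordinate
projections onto the slots of $v$ and onto $B$.  Then
\[
 \tr g(K_B)=ng_0+\sum_vT_v,\qquad T_v=\sum_{j=1}^\ell g_j\tr\bigl(E_v(E_BK)^j\bigr).
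\]
Call two variables adjacent if they share a constraint.  This graph has degree at most
$k^2h$.  The quantity $T_v$ depends only on the blocks of $\bP$, the matrices $H_u$ and
the part of $B$ that belong to the ball of radius $\ell$ about $v$.

Colour the variables greedily, so that distinct variables at distance at most $2\ell$
have different colours.  The number of colours is bounded in terms of $k,h,\ell$.  We use
one orthogonal matrix for each colour, and first choose these matrices independently from
Haar measure.  Each $T_v$ then has the same law as in the fully independent model.

In the rest of the proof, constants may depend on $P,h,g,\xi$, but not on $N$ or on the
system.  Order the slots of each variable by occurrence and then by repetition.  Every
block of $\bP$ between two variables is then the tensor product of $I_N$ with one of
boundedly many matrices.  Hence, as the system, $v$ and $B$ vary, there are only
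$e^{O(D)}$ different functions $T_v$ of the colour matrices.

Each $T_v$ is a bounded combination of traces of products of boundedly many contractions
on a space of dimension $O(D)$.  It is therefore $O(\sqrt D)$-Lipschitz in the
Hilbert--Schmidt metric.  On a product of components of $O(D)$, a $\Lambda$-Lipschitz
function exceeds its mean by $t$ with probability at most
$\exp(-(D-2)t^2/(24\Lambda^2))$ \citep[Theorem~5.17]{Meckes}.  Changing the sign of a row
of a colour matrix conjugates $K$ by a diagonal sign matrix and leaves $T_v$ unchanged.
The mean is thus the same on all components, and
\[
 \mathbb P\{T_v\ge\bbE T_v+\xi D\}\le e^{-\Omega(D^2)} .
\]

If $i$ is a slot of $v$, then $K_{ii}$ is the quadratic form of the diagonal block
$\bP_{vv}$ at a uniform unit vector.  By regularity, this block has trace $hNr=pD$.
Concentration on the sphere gives $\mathbb P\{|K_{ii}-p|\ge\xi\}\le2e^{-\Omega(D)}$.  Over
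all systems, there are only $O(D)$ different events of this kind.

For large $N$, some choice of the colour matrices avoids all the events above.  The
required inequalities are strict and finite in number, and rational matrices are dense
in $O(D)$.  We may therefore take this choice to be rational.  It does not depend on the
system, so it is built into the procedure.  Since $|V|=m/D$, it satisfies
\begin{align*}
 \log\det K_B\le\tr g(K_B)&\le\bbE\tr g(\widetilde K_B)+\xi m\\
 &\le\bbE\log\det(\eta I+\widetilde K_B)+2\xi m .
\end{align*}
Jensen's inequality completes the proof.
\end{proof}

\section{The expected determinant of a fixed selection}\label{sec:moments}

For $\theta>0$, define the multi-affine polynomial
\[
 \Psi_\theta(x)=\sum_{\substack{T\subseteq[k]\\|T|\le r}}\theta^{\,r-|T|}\det P_T
 \prod_{j\in T}x_j\prod_{j\notin T}(1-x_j+\theta x_j).
\]
It is nonnegative on $[0,1]^k$, and it tends to $\Phi_P$ uniformly there as $\theta\to0$.

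\begin{lemma}\label{lem:moment}
Let $B$ be an $n$-set of slots, and let $x_v$ be the proportion of the slots of $v$ that
belong to $B$.  Then
\[
 \bbE\det(\theta^2I+\widetilde K_B)\le(D+1)^{m/D}\bigl(\bbE_C\Psi_\theta(x_C)\bigr)^{m/k}.
\]
\end{lemma}

\begin{proof}
Put $b_v=x_vD$ and $\Pi=\bH^\top E_B\bH$.  This is a direct sum of independent uniformly
random projections of ranks $b_v$.  The matrices $\widetilde K_B$ and $\bP\Pi$ have the
same nonzero eigenvalues.  By Cauchy--Binet,
\[
 \det(\theta^2I+\widetilde K_B)
 =\sum_{|T|=|T'|\le n}\theta^{2(n-|T|)}\det\bP_{T,T'}\,\det\Pi_{T',T}.
\]
The law of $\Pi$ is invariant under conjugation by diagonal sign matrices, so the terms
with $T\ne T'$ have mean zero.

Suppose that $T$ contains $t_v$ slots of $v$.  If some $t_v>b_v$, then $\det\Pi_T=0$.
Otherwise, note that the principal $t$-minors of a projection of rank $b$ sum to
$\binom bt$.  Permutation invariance then gives
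\[
 \bbE\det\Pi_T=\prod_v\frac{\binom{b_v}{t_v}}{\binom D{t_v}}
 =\prod_v\frac{\binom{D-t_v}{b_v-t_v}}{\binom D{b_v}} .
\]
For $x=b/D$, the binomial law with parameters $D$ and $x$ has its mode at $b$.  Hence
$\binom Db^{-1}\le(D+1)x^b(1-x)^{D-b}$, with the convention $0^0=1$.  It follows that
\begin{align*}
 \theta^{\,b-t}\frac{\binom{D-t}{b-t}}{\binom Db}
 &\le(D+1)\,x^t\binom{D-t}{b-t}(\theta x)^{b-t}(1-x)^{D-b}\\
 &\le(D+1)\,x^t(1-x+\theta x)^{D-t}.
\end{align*}
Since $\sum_v(b_v-t_v)=n-|T|$, multiplying these bounds uses one of the two factors
$\theta^{\,n-|T|}$.  We obtain
\[
 \bbE\det(\theta^2I+\widetilde K_B)\le(D+1)^{m/D}
 \sum_T\theta^{\,n-|T|}\det\bP_T\prod_{i\in T}\hat x_i\prod_{i\notin T}(1-\hat x_i+\theta\hat x_i).
\]
The sum factors over the repeated constraints and equals $\prod_C\Psi_\theta(x_C)^N$.
Apply the arithmetic--geometric mean inequality to these $m/k$ factors.
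\end{proof}

We can now state the reduction.  A \emph{test} is a pair $(P,Z)$ of the following kind.
\begin{itemize}
\item $P$ is a real $k\times k$ orthogonal projection of rank $r$, with $0<r<k$.
\item $Z$ is a random vector in $\{z_0,z_1\}^k$, where $0<z_0<z_1<1$, whose law has
rational probabilities.  Its coordinates are nonconstant, identically distributed and
pairwise independent.
\end{itemize}
The \emph{ratio} of the test is $k/r$, and its \emph{value} is
\[
 \val(P,Z)=\frac kr\exp\Bigl(\frac1r\,\bbE\log\Phi_P(Z)\Bigr).
\]

\begin{proposition}\label{prop:reduction}
Assume the Unique Games Conjecture.  Let $(P,Z)$ be a test of ratio $\alpha'\le\alpha$
with $\val(P,Z)>f_{\alpha'}$.  For every sufficiently small $\varepsilon>0$, it is NP-hard
to distinguish, among unit decompositions with $\lfloor\alpha n\rfloor$ labels in $\R^n$,
\[
 \cM(u)\ge(\val(P,Z)-\varepsilon)^n\qquad\text{from}\qquad
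 \cM(u)\le(f_{\alpha'}+\varepsilon)^n .
\]
\end{proposition}

\begin{proof}
The value is continuous in $P$, and rational projections are dense among those of rank
$r$.  We may thus assume that $P$ is rational.  Put $p=r/k=1/\alpha'$, and identify the
law of $Z$ with a distribution $\mu$ on $\{0,1\}^k$.

Choose $\theta>0$ small, and then $\xi\in(0,p)$ small.  Take a system from
Lemma~\ref{lem:csp}, applied to $\mu$, $\Psi_\theta$ and $\xi$.  Choose $N$ large, and
construct $K$ by Lemma~\ref{lem:local} with $\eta=\theta^2$.  It defines a unit
decomposition with $m=\alpha'n$ labels, all of whose weights lie in $(p-\xi,p+\xi)$.

In case (Y), replace the bits of the assignment by $z_0$ and $z_1$.  There are $m/k=n/r$
repeated constraints.  Equations \eqref{eq:cB} and \eqref{eq:product} give
\[
 \cM(u)^{1/n}\ge\frac1{p+\xi}\exp\Bigl(\frac1r\,\bbE_C\log\Phi_P(x_C)\Bigr)
 \ge\val(P,Z)-O_{P,Z}(\xi).
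\]

In case (N), Lemmas~\ref{lem:local} and~\ref{lem:moment} give
\[
 \cM(u)^{1/n}\le\frac{e^{2\xi\alpha'}(D+1)^{\alpha'/D}}{p-\xi}
 \Bigl(\max_{0\le t\le1}\Psi_\theta(t\one)+\xi\Bigr)^{1/r}.
\]
By \eqref{eq:constant}, applied to $P$, the right side tends to $f_{\alpha'}$ as
$\theta,\xi\to0$ and $D\to\infty$.  Suitable fixed parameters therefore give both bounds.

Finally, we raise the number of labels to $\lfloor\alpha n\rfloor$ by adding parallel
copies, as in \citep{Zhang}.  At each step, replace a label of weight $\lambda$ by two
copies of weights $(3/5)^2\lambda$ and $(4/5)^2\lambda$.  The matrix $K$ stays rational
and of polynomial size.  A selection containing both copies has determinant zero, so
$\cM(u)$ does not change.
\end{proof}

\section{Proof of the hardness statements}\label{sec:proof}

\subsection{Quadrics and the sharp value at ratio two}

\begin{proposition}\label{prop:quadric}
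There is a sequence of tests whose ratios tend to $2$ from below and whose values tend
to $2^{-1/3}$.
\end{proposition}

\begin{proof}
Index the coordinates by $\mathbb F_2^{2d}$, so that $k=4^d$, and put
\[
 \chi(a)=(-1)^{a_1a_2+a_3a_4+\cdots+a_{2d-1}a_{2d}} .
\]
Then $\sum_a\chi(a)=\sqrt k$ and $\chi(a+b)=\chi(a)\chi(b)(-1)^{[a,b]}$, where
$[\cdot,\cdot]$ is a nondegenerate symplectic form.  In particular,
\begin{equation}\label{eq:bent}
 \sum_w\chi(a+w)\chi(b+w)=0\qquad(a\ne b).
\end{equation}
Define $U_{ab}=\chi(a+b)/\sqrt k$ and $Y=\diag(\chi)$.  By \eqref{eq:bent}, $U$ is a
symmetric involution, and its trace is $\sqrt k$.  Thus $P=(I+U)/2$ is a projection of
rank $r=(k+\sqrt k)/2$.

We claim that $UYU=YUY$.  On the one hand, $(YUY)_{ab}=(-1)^{[a,b]}/\sqrt k$.  On the
other hand,
\begin{align*}
 (UYU)_{ab}&=\frac{\chi(a)\chi(b)}k\sum_w\chi(w)(-1)^{[w,a+b]}\\
 &=\frac{\chi(a)\chi(b)\chi(a+b)}k\sum_w\chi(w+a+b)=\frac{(-1)^{[a,b]}}{\sqrt k}.
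\end{align*}
It follows that $(YU)^3=(YUY)(UYU)=I$.  Also $\tr YU=1$.  Each of the two primitive cube
roots of unity is therefore an eigenvalue of the real matrix $YU$ with multiplicity
$(k-1)/3$, and $1$ has multiplicity $(k+2)/3$.  For $0<s<1$, equation \eqref{eq:Phi-det}
gives
\begin{equation}\label{eq:quadric}
 \Phi_P\Bigl(\frac{\one+s\chi}2\Bigr)=\det\frac{I+sYU}2=2^{-k}(1+s)(1+s^3)^{(k-1)/3}.
\end{equation}
The matrix $U$ commutes with translations, so the same formula holds for every translate
of $\chi$.

Define a random sign vector $y$ as follows.  Choose $w\in\mathbb F_2^{2d}$ uniformly.
With probability $1-1/k$ put $y_a=\chi(a+w)$ for all $a$.  With probability $1/k$ put
$y_a=\chi(w)$ for all $a$.  Then $\bbE y_a=1/\sqrt k$.  By \eqref{eq:bent},
$\bbE y_ay_b=1/k$ for $a\ne b$.  The coordinates of $y$ are thus pairwise independent, and
$Z=(\one+sy)/2$ makes $(P,Z)$ a test.

When $y$ is constant, $\Phi_P(Z)\ge((1-s)/2)^k$.  This event has probability $1/k$, so it
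contributes $O_s(1)$ to $\bbE\log\Phi_P(Z)$.  Together with \eqref{eq:quadric}, this gives
\[
 \bbE\log\Phi_P(Z)=-k\log2+\frac k3\log(1+s^3)+O_s(1).
\]
As $d\to\infty$, the ratio $k/r$ increases to $2$ and the value tends to
$\frac12(1+s^3)^{2/3}$.  Now let $s\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Proposition~\ref{prop:algorithm} with $\alpha=2$.  For part (ii), apply
Proposition~\ref{prop:reduction} with $\alpha=2$ to a test far along the sequence in
Proposition~\ref{prop:quadric}, and use $f_{\alpha'}\to1/2$ as $\alpha'\to2$.
\end{proof}

\subsection{Every fixed ratio}

\begin{lemma}\label{lem:triples}
For every $\alpha>1$ there is $\beta>0$ such that every rational $\alpha'$ sufficiently
close to $\alpha$ is the ratio of a test of value at least $e^\beta f_{\alpha'}$.
\end{lemma}

\begin{proof}
Put $p=1/\alpha'$.  Fix a rational $b>0$ such that $0<p-b$ and $p+2b<1$ for all $p$ near
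$1/\alpha$.  Choose a positive integer $l$ for which $lp$ and $lb$ are integers.  By the
Schur--Horn theorem, there are $l\times l$ projections $P'$ and $P''$ with constant
diagonals $p+2b$ and $p-b$, respectively.  Let $J_3$ be the $3\times3$ all-ones matrix,
and put
\[
 P=\tfrac13J_3\otimes P'+\bigl(I-\tfrac13J_3\bigr)\otimes P'' .
\]
This is a projection of order $k=3l$ with constant diagonal $p$.  Its coordinates fall
into $l$ triples, and $P_{ij}=b$ for distinct $i,j$ in the same triple.

Choose $y\in\{-1,1\}^k$ uniformly, subject to having product $1$ on each triple.  Its
coordinates are uniform and pairwise independent.  Moreover, $\bbE y_iy_jy_{j'}$ equals
$1$ if $\{i,j,j'\}$ is one of the triples, and is zero otherwise.  The matrix
$R=(P-pI)/(p(1-p))$ has zero diagonal.  Hence
\[
 \bbE\tr RY=\bbE\tr(RY)^2=0,\qquad
 \bbE\tr(RY)^3=2k\Bigl(\frac b{p(1-p)}\Bigr)^3\ge2kb^3 .
\]
Take $Z=p\one+sy$.  By \eqref{eq:expansion},
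\[
 \log\val(P,Z)\ge\log f_{\alpha'}+\tfrac23b^3s^3-O_\alpha(s^4).
\]
A small $s$, depending only on $\alpha$ and $b$, proves the lemma.
\end{proof}

\begin{lemma}\label{lem:large}
Let $a\ge2$ be an integer.  Every rational $\alpha'\in[a,a+1]$ is the ratio of a test of
value at least $\exp(-O(a^{-1}\log a))$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Write $\alpha'=k/r$.  Let $P$ be the direct sum of $r$ copies of $J_a/a$ and of
$k-ra\le r$ zero blocks of order one.

We define a random $\omega\in\{0,1\}^k$, independently on each block.  On a block of order
$a$, it is the indicator of a uniformly chosen coordinate with probability $1-1/a$.  It is
identically $1$ with probability $1/a^2$, and identically $0$ otherwise.  On a zero block,
it equals $1$ with probability $1/a$.  Every coordinate has mean $1/a$, and every product
of two distinct coordinates has mean $1/a^2$.  Thus the coordinates are pairwise
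independent.  Put $t=a^{-2}$ and $Z=t\one+(1-2t)\omega$.

The polynomial $\Phi_P$ factors over the blocks.  On a block of order $a$ we have
\[
 a\,\Phi_{J_a/a}(x)=\sum_jx_j\prod_{i\ne j}(1-x_i).
\]
In the three cases above, this is at least $(1-t)^a$, $t^a$ and $a^{-1}(1-t)^a$,
respectively.  The mean of its logarithm is therefore at least
\[
 a\log(1-t)-\frac{3\log a}a=-O\Bigl(\frac{\log a}a\Bigr).
\]
A zero block contributes the factor $1-Z_j$, and
\[
 \bbE\log(1-Z_j)\ge\frac{\log t}a+\log(1-t)=-O\Bigl(\frac{\log a}a\Bigr).
\]
Hence $\val(P,Z)\ge(\alpha'/a)\exp(-O(a^{-1}\log a))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (i) follows from Proposition~\ref{prop:algorithm}.

For part (ii), given $\varepsilon$, choose a rational $\alpha'\le\alpha$ so close to
$\alpha$ that $f_{\alpha'}<f_\alpha+\varepsilon/2$ and Lemma~\ref{lem:triples} applies.
Proposition~\ref{prop:reduction} then proves the assertion with
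$b_\alpha=e^\beta f_\alpha$.  For large $\alpha$, take $\alpha'$ in
$[\lfloor\alpha\rfloor,\alpha]$ and use Lemma~\ref{lem:large} instead.  This gives
$b_\alpha\ge1-O(\alpha^{-1}\log\alpha)$.
\end{proof}

\section{Consequences for subdeterminants}\label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:minors}]
Let $A$ have columns $v_1,\ldots,v_m$.  We may assume that $A$ has rank $n$ and that $n$
is large.  By repeating columns, we may also assume that $m=\lfloor\alpha n\rfloor$.  Fix
$c\in(\kappa_\alpha,1)$, and let $\delta_0$ and $\zeta$ be given by
Proposition~\ref{prop:algorithm}.  Decrease $\zeta$ until
$(f_\alpha+\delta_0)/(1+\zeta)>f_\alpha$.

An approximate computation of the L\"owner ellipsoid of the points $\pm v_i$
\citep{Khachiyan,Nikolov} gives, in polynomial time, rational weights $\lambda_i>0$ with
sum $n$ such that
\[
 v_i^\top S^{-1}v_i\le1+\zeta\quad\text{for all }i,\qquad S=\sum_i\lambda_iv_iv_i^\top .
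\]
Positivity is arranged by mixing in a small multiple of the uniform weights.  With
$\Lambda=\diag(\lambda)$, the matrix $K=\Lambda^{1/2}A^\top S^{-1}A\Lambda^{1/2}$ is a
projection of rank $n$ with $K_{ii}\le(1+\zeta)\lambda_i$.  By Hadamard's inequality,
\[
 c_B=\frac{\det K_B}{\lambda_B}=\frac{\det(v_i:i\in B)^2}{\det S}\le(1+\zeta)^n .
\]
Although $K$ may be irrational, it is diagonally similar to the rational matrix
$\Lambda A^\top S^{-1}A$.  The algorithms of Sections~\ref{sec:averages}
and~\ref{sec:algorithm} use only the principal minors of $K$ and the products
$K_{ij}K_{ji}$.  They therefore apply without change.

Run both algorithms and keep the better selection.  If $\max_Bc_B<c^n$, then
Lemmas~\ref{lem:rounding} and~\ref{lem:unequal} give at least a fraction $(f_\alpha/c)^n$
of the optimum.  Otherwise, Proposition~\ref{prop:algorithm} gives at least a fraction
$((f_\alpha+\delta_0)/(1+\zeta))^n$.  Both bases exceed $f_\alpha$.

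For hardness, take a projection $K$ from Theorem~\ref{thm:general}(ii), and keep $n$
linearly independent rows.  The squared maximal minors of this matrix are proportional
to the numbers $\det K_B$, with a computable constant.  Multiply column $i$ by a rational
approximation of $K_{ii}^{-1/2}$ with relative error $O(1/n)$.  The squared maximal minors
are now proportional to the $c_B$ up to bounded factors.  The gap in the theorem gives the
stated hardness.  By Theorem~\ref{thm:main}(ii), we may take $b_2=2^{-1/3}$.

Finally, for an $n\times n$ matrix $A$, the minors of $A$ of all orders are, up to sign,
the maximal minors of $[\,I_n\;A\,]$.  Conversely, every $n\times2n$ matrix of rank $n$ can
be put in this form by row operations and a permutation of the columns.  This multiplies
the absolute values of all maximal minors by the same known number.  The two assertions
about $\Delta(A)$ follow on taking square roots in the case $\alpha=2$, since
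$f_2^{-1/2}=\sqrt2$ and $(b_2/f_2)^{1/2}=2^{1/3}$.
\end{proof}

\end{document}
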